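# High-Confidence Active Learning: Label Complexity up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constant factors, how many labels an active learner needs in order to learn a binary concept class from noise-free data with high confidence. For error $\varepsilon$, the answer is the sum of two quantities: the VC dimension of unions or intersections of about $1/\varepsilon$ concepts, and the metric entropy of the class. The upper bound holds for every failure probability $\delta>0$. The lower bound holds whenever $\delta\le\varepsilon^{2d}$, where $d$ is the VC dimension. Earlier bounds were up to a factor $d\log(1/\varepsilon)$ apart. The proof has parallels with an exploration argument from online learning with feedback graphs, and it also determines the optimal size of $\varepsilon$-nets for every set system.

## 1 Introduction

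Pool-based active learning (see, e.g., [6, 8, 12]) models situations where examples are plentiful and labels are costly. Think of a hospital that holds a large archive of scans but can have only a few of them read by a specialist. The learner chooses the scans one at a time, in light of the readings so far. Its goal is a classifier with error at most $\varepsilon$, with probability at least $1-\delta$. When the labels come from a concept in a known class $\mathcal H$, the smallest budget that suffices for all data distributions is the *label complexity* $\Lambda(\varepsilon,\delta)$.

The benefit of choosing depends on the class. A threshold on the line can be located by binary search with about $\log(1/\varepsilon)$ labels. An interval may be so short that $1/\varepsilon$ labels are spent before any positive example appears. The sharpest general bounds are due to Hanneke and Yang [12]. In terms of the VC dimension $d$ and the star number $s$, for $\varepsilon<1/9$ and $\delta<1/3$ they read

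$$
\max\Big\{\min\{s,\tfrac1\varepsilon\},\ d,\ \log\min\{\tfrac1\varepsilon,|\mathcal H|\}\Big\}\ \lesssim\ \Lambda(\varepsilon,\delta)\ \lesssim\ \min\Big\{s,\ \frac d\varepsilon,\ \frac{sd}{\log s}\Big\}\log\frac1\varepsilon. \tag{1}
$$

The two sides can differ by a factor of order $d\log(1/\varepsilon)$. Hanneke and Yang give classes spanning this gap and conclude that, logarithms aside, it cannot be narrowed without further complexity measures. This leaves the problem of finding measures that give the right answer for each class. We solve it in the high-confidence regime. Two distinctions help to state the result.

**Searching vs. identifying.** Some labels are spent looking for a place where the target departs from a default value, as with intervals. Others are spent telling many candidates apart, as with thresholds. Put $k=\lfloor 1/(4\varepsilon)\rfloor$. We measure the first cost by $\alpha_k$, the larger of the VC dimensions of the $k$-fold unions and the $k$-fold intersections of $\mathcal H$. We measure the second by $\log M_k$, where $M_k$ is the largest number of concepts that are pairwise more than $1/k$ apart under some distribution.

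**High vs. constant confidence.** Neither side of (1) involves $\delta$. With enough unlabeled data, one finite budget serves every $\delta>0$, and it is the smallest such budget that we characterize. Its order is already reached at $\delta=\varepsilon^{2d}$. For some classes, a constant failure probability is much cheaper.

Our results are as follows.

**Label complexity.** For every class, every $\varepsilon\le1/4$ and every $0<\delta\le\varepsilon^{2d}$,

$$
\Lambda(\varepsilon,\delta)=\Theta\big(\alpha_k+\log M_k\big), \tag{2}
$$

with universal constants. The upper bound holds for all $\delta>0$, and the learner outputs a member of $\mathcal H$. We also show that some restriction on $\delta$ is necessary for the lower bound.

**Nets.** For every set system, the worst-case size of a smallest $\varepsilon$-net is, within universal constant factors, the VC dimension of its $k$-fold unions.

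The sequence $\alpha_k$ starts at $\alpha_1=d$ and never exceeds $s$, and its growth produces rates that (1) cannot express. For example, at high confidence, axis-parallel rectangles in the plane have label complexity $\Theta(\varepsilon^{-1}\log\log(1/\varepsilon))$.

Our approach has parallels with the work of Alon, Cesa-Bianchi, Gentile, Mannor, Mansour and Shamir [1] on bandits with feedback graphs. They tailor exploration to the graph, through a dominating set or a max-min linear program. They then use Turán's theorem on directed graphs to replace the size of a maximum acyclic subgraph by the independence number. We use analogues of both steps. A linear program selects queries after which each individual point is unlikely to remain in doubt. A Turán-type lemma, applied to independent replays of the learner, then shows that the remaining independence number has dropped by a large constant factor. Successive phases therefore have geometrically decreasing costs, so their number does not appear in the bound.

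Earlier general upper bounds multiply a search term by a logarithmic or entropy term. This is true of the teaching-dimension bounds of Hegedűs [15] and Hanneke [10], and of Dasgupta's splitting bound [8]. Hanneke [11] recently found the optimal leading term in the agnostic case, but that term vanishes without noise. The entropy lower bound is due to Kulkarni, Mitter and Tsitsiklis [16]. It is known that sets shattered by $k$-fold unions force large nets (see [7]); we have not found the converse, up to constants, in the literature. One of our counting lemmas uses Gilmer's entropy argument [9], following its use for sparsification by Brakensiek and Guruswami [5].

**Paper Organization:** Section 2 fixes the model and explains its relation to feedback graphs. Section 3 gives the query strategy for a finite pool and the result on nets. Section 4 derives (2), and Section 5 lists open questions. Proofs are in the appendices, grouped by section.

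## 2 Learning protocol, notation, and preliminaries

Let $\mathcal H$ be a class of functions $\mathcal X\to\{0,1\}$ with VC dimension $1\le d<\infty$, satisfying the usual measurability conditions. A distribution $P$ on $\mathcal X$ and a target $h^*\in\mathcal H$ are unknown. As in [12], the learner sees an unlimited i.i.d. sequence from $P$, adaptively requests labels of its members, and outputs a classifier $\hat h$. We write $\Lambda(\varepsilon,\delta)$ for the smallest label budget with which some learner, for all $P$ and $h^*$, achieves $P(\hat h\ne h^*)\le\varepsilon$ with probability at least $1-\delta$.

For $V\subseteq\mathcal H$, $b\in\{0,1\}$ and an integer $k\ge1$, let

$$
\mathcal U_k^b(V)=\Big\{\bigcup_{j=1}^k\{x:h_j(x)\ne b\}\ :\ h_1,\dots,h_k\in V\Big\},
$$

with repetitions allowed. Let $\mathrm{vc}_k^b(V,A)$ be the largest size of a subset of $A$ shattered by this family. It is nondecreasing in $V$, $A$ and $k$. Define

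$$
\alpha_k=\max_{b\in\{0,1\}}\mathrm{vc}_k^b(\mathcal H,\mathcal X).
$$

Let $M_k$ be the largest size, over all $P$, of a subset of $\mathcal H$ whose distinct members satisfy $P(h\neq h')>1/k$. Haussler's packing bound [13] gives $\log M_k=O(d\log 2k)$. Let $\Pi(m)$ be the largest number of labelings that $\mathcal H$ induces on at most $m$ points.

The star number $s$ is the largest size of a set on which $\mathcal H$ realizes some labeling together with all of its single-point changes. A set shattered by $\mathcal U^b_k(\mathcal H)$ has this property, so $\alpha_k\le s$.

These notions have a graph-theoretic reading. Fix $b$, and take as nodes some pairs $(x_i,h_i)$ with $h_i(x_i)\ne b$. Draw an arc $j\to i$ if $h_i(x_j)\neq b$, that is, if hearing the label $b$ at $x_j$ rules out $h_i$. In this feedback graph:

- A sequence of queries, each ruling out its own concept for the first time, is an acyclic subgraph.
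- A set of queries ruling out every concept is a dominating set.
- The largest possible independence number is within one of $\sup_k\alpha_k$.

We therefore regard $\alpha_k$ as an independence number at resolution $1/k$.

Logarithms and the Shannon entropy $\mathbb H$ are in base 2. We use four standard facts.

**(F1)** Let $T$ be finite and $0<\lambda\le1$. By Sauer's lemma, a family of VC dimension at most $a$ has at most $\sum_{j\le a}\binom{|T|}{j}\le\lambda^{-a}(1+\lambda)^{|T|}$ traces on $T$. By Gibbs' inequality, a random subset $E\subseteq T$ satisfies
$$\mathbb H(E)\le\mathbb E|E|\log(1/\lambda)+|T|\log(1+\lambda).$$

**(F2)** The $j$-fold unions of a family of VC dimension $a\ge1$ have VC dimension at most $2aj\log(3j)$ [4].

**(F3)** For each $\eta>0$ there is a constant $c(\eta)$ with the following property [14]. For a family of VC dimension at most $a$ on a finite set, with $a\ge1$, and any distribution on that set, some $c(\eta)a$ or fewer points meet every member of mass greater than $\eta$. Such points form an *$\eta$-net*.

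**(F4)** With probability at least $1-\delta$, an i.i.d. sample of size $O((d+\log(1/\delta))/\gamma^2)$ estimates $P(h\ne h')$ within $\gamma$, simultaneously for all $h,h'\in\mathcal H$ (see [17]).

## 3 The finite-pool setting

Here $X\subseteq\mathcal X$ is finite and $H$ is the set of labelings of $X$ induced by $\mathcal H$. The *version space* $V\subseteq H$ consists of the labelings consistent with the answers so far.

We first play against a known opponent. A *responder* assigns to each version space $V$ a function $f_V:X\to\{0,1\}$ and two members $g_V,g'_V\in V$. It answers a query $x$ with $f_V(x)$, which must be the label of $x$ under some member of $V$. When the learner stops, the responder outputs the pair $(g,g')$ assigned to the final version space. The learner randomizes, and wants $g$ and $g'$ to agree at each point with high probability.

Our measure of progress rests on the following lemma, proved in Appendix A.1.

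**Lemma 1.** *Let $\mathcal U$ be a family of subsets of a finite set $B$ whose $K$-fold unions have VC dimension at most $a$. Let $S\subseteq B$ and $W\in\mathcal U$ be random, and suppose that, given $S$, the set $W\cap S$ is a uniformly random subset of $S$. If $\mathbb P(x\in W)\le 1/(32K)$ for every $x\in B$, then*
$$\mathbb E|S|\le 8a/K.$$

This is the counterpart of the fact, used in [1], that a directed graph with small indegrees has a large independent set. Independent copies of $(S,W)$ rarely interfere, so their shattered sets can be combined.

To apply the lemma, we need the points of a surviving shattered set to have had the same predictable label $b$ at some common earlier time. The predicted label of a point can change as answers arrive. We deal with this through a schedule that suits every sequence of predictions.

Fix the constants

$$
L=768,\qquad K=128L,\qquad \eta=\frac1{64LK},\qquad C_1=12\,c(\eta).
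$$

Given integers $n,\ell\ge1$, there are $N=48^n\ell$ rounds, many of which involve no query. For $1\le i\le n$, partition the rounds into consecutive *level-$i$ blocks* of length $\ell_i=48^{n-i}\ell$.

A *node* of depth $i\in\{0,\dots,n\}$ is a tuple $u=(b;I_1,\dots,I_i)$. Here $b\in\{0,1\}$ is its *color*, $I_j$ is a level-$j$ block, and $I_{j+1}$ lies within the $16\ell_j$ rounds that follow $I_j$. Deleting the last block gives the parent of $u$. The nodes form two trees, one of each color, and each node has at most $L$ children.

Round $t$ records a function $f_t:X\to\{0,1\}$. Let $A_u$ be the set of points $x$ such that, for every $j\le i$, we have $f_t(x)=b$ in at least one eighth of the rounds of $I_j$. In particular, $A_u=X$ at the roots.

**Lemma 2.** *For any $f_1,\dots,f_N$, every $x\in X$ belongs to $A_u$ for some node $u$ of depth $n$.*

Each non-root node is *executed* when its last block ends. For a node $u$ of color $b$ and depth $i$, let $V_u$ be the version space just after its execution, with $V_u=H$ at the roots. Put

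$$
k_i=K^{n-i},\qquad a_u=\mathrm{vc}^b_{k_i}(V_u,A_u).
$$

We attach two auxiliary random sets to the history just after $u$ is executed. Given this history, they are drawn independently of the subsequent play.

- Fix $S_u\subseteq A_u$ of size $a_u$ shattered by $\mathcal U^b_{k_i}(V_u)$. Draw a uniformly random subset of $S_u$, and let $W_u\in\mathcal U^b_{k_i}(V_u)$ have that trace on $S_u$.
- Simulate the rest of the play $k_i$ times independently. Let $W_u'$ be the union of the sets $\{g\neq b\}$ and $\{g'\ne b\}$ over these simulations.

---

**Algorithm 1: Querying against a known responder**

**Parameters:** $n,\ell$. **Initialize:** $V=H$. Update $V$ after every query.

**For** $t=1,\dots,N$:

1. Record $f_t=f_V$.
2. Let $\nu$ be the law of the final output $g$ if no query is made in this step.
   - If $\nu(g(x)\ne f_t(x))\le\eta$ for all $x$, the round is *settled*. Make no query.
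   - Otherwise it is *unsettled*. Take the first violating $x$ and query it with probability $1/2$.
3. Execute, in a fixed order, each node $u$ whose last block ends at $t$. If $u$ has color $b$ and parent $v$, find a distribution $\sigma$ on the sets $R\subseteq A_v$ with $|R|\le C_1a_v$ that solves the linear program
$$
\min_\sigma\ \max_{x\in A_v}\ \sum_R\sigma_R\ \mathbb P\big(x\in W_u\cup W_u',\ g(x)=b\ \big|\ \text{history},\ R\text{ is queried}\big).
$$
Draw $R$ from $\sigma$ and query its points. If $A_v=\emptyset$, make no query.

---

The algorithm refers to its own future, but it is well defined by backward induction. There are finitely many steps, each with finitely many actions, and a history is the list of sets queried so far. Each step uses only laws conditional on a longer history, and these are determined by the later steps.

**Theorem 3.** *For every responder and every $k\ge1$, there are $n$ and $\ell$ for which Algorithm 1 makes $O(\alpha_k+\log|H|)$ queries in expectation and satisfies*
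$$\mathbb P\big(g(x)\neq g'(x)\big)\le\frac1{48k}\qquad\text{for every }x\in X.$$

Step 2 accounts for the term $\log|H|$, and Step 3 for the term $\alpha_k$. Randomization does not help against an optimal opponent in a game of perfect information (compare [3]). Taking the responder to be such an opponent gives a worst-case guarantee.

**Corollary 4.** *For every distribution $\mu$ on $X$, there is a deterministic strategy that makes $O(\alpha_k+\log|H|)$ queries, whatever the target in $H$, after which any two consistent labelings satisfy $\mu(h\ne h')\le1/(16k)$.*

A responder that always answers $0$ gives the result on nets. For a set system $\mathcal R$, let $\mathrm{net}_{\mathcal R}(\varepsilon)$ be the supremum, over finitely supported distributions, of the smallest size of an $\varepsilon$-net inside the support. We may assume $\emptyset\in\mathcal R$, since this does not affect nets.

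**Corollary 5.** *Let $\varepsilon\le1/4$, and let $m\ge1$ be the VC dimension of the $\lfloor1/(4\varepsilon)\rfloor$-fold unions of $\mathcal R$. Then $m/2\le\mathrm{net}_{\mathcal R}(\varepsilon)\le Cm$ for a universal constant $C$.*

## 4 The distribution-free setting

Throughout this section, $\varepsilon\le1/4$ and $k=\lfloor1/(4\varepsilon)\rfloor$, so that $1/(8k)<\varepsilon\le1/(4k)$.

A pool of $O(dk^2)$ points can represent $P$ accurately enough. Bounding the number of its labelings by Sauer's lemma would add $d\log k$ to the budget, which can be far more than the right-hand side of (2). The next lemma gives the bound we need.

**Lemma 6.** *For every constant $C_0\ge1$, we have $\log\Pi(C_0dk^2)=O(\alpha_k+\log M_k)$, where the implied constant depends only on $C_0$.*

Together with Corollary 4, this yields our main upper bound.

**Theorem 7.** *For every $\delta>0$,*
$$\Lambda(\varepsilon,\delta)=O(\alpha_k+\log M_k).$$
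*The learner outputs a member of $\mathcal H$ and uses $O((d+\log(1/\delta))/\varepsilon^2)$ unlabeled points.*

Both terms are necessary, even for randomized learners with arbitrary outputs.

**Theorem 8.** *If $\delta<1/2$, then $\Lambda(\varepsilon,\delta)\ge\frac12\log M_k$. If $\delta\le\varepsilon^{2d}$, then also $\Lambda(\varepsilon,\delta)\ge\alpha_k/2$.*

Theorems 7 and 8 prove (2). When $\varepsilon<\min\{1/9,1/s\}$, the formula extends to all $\delta<1/3$, because (1) then gives $\Lambda(\varepsilon,\delta)\gtrsim s\ge\alpha_k$.

The following classes have infinite star number. In fixed dimension, (1) only places them somewhere between $1/\varepsilon$ and $\varepsilon^{-1}\log(1/\varepsilon)$.

**Corollary 9.** *For $\varepsilon\le1/16$ and $\delta\le\varepsilon^{2d}$, the label complexity is*

- *$\Theta(1/\varepsilon)$ for halfspaces in $\mathbb R^2$ or $\mathbb R^3$;*
- *$\Theta(\varepsilon^{-1}\log\log(1/\varepsilon))$ for axis-parallel rectangles in $\mathbb R^2$;*
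- *$\Theta(p\,\varepsilon^{-1}\log(1/\varepsilon))$ for halfspaces in $\mathbb R^p$, $p\ge4$.*

It is natural to ask whether (2) always holds at constant confidence. It does not.

**Fact 10.** *Let $\mathcal X$ consist of $k$ groups of $d$ points, and let $\mathcal H$ contain all labelings whose positive points lie in a single group. This class has VC dimension $d$ and $\alpha_k=dk$, yet $\Lambda(\varepsilon,\delta)\le d+\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$.*

For large $k$, a general lower bound of order $\alpha_k$ therefore requires $\log(1/\delta)=\Omega(d)$. Theorem 8 assumes $\log(1/\delta)\ge2d\log(1/\varepsilon)$.

## 5 Conclusions and Open Questions

At high confidence, the label complexity of every binary class is, up to universal constants, an independence number plus an entropy. Several questions remain.

1. For constant $\delta$ and $\varepsilon>1/s$, our formula is only an upper bound. Which quantity gives the label complexity up to constants in that range?
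2. Algorithm 1 is not computationally efficient, and its constants are very large. Can a simple query rule attain (2)?
3. Lemma 2 uses the fact that one of two labels is predicted at least half of the time. How does the best constant in such a bound depend on the number of labels?
4. Can the requirement on $\log(1/\delta)$ in Theorem 8 be weakened to order $d+\log(1/\varepsilon)$?

## A Technical lemmas and proofs from Section 3

### A.1 Proof of Lemma 1

Put $m=\mathbb E|S|$. For every $x$,
$$\mathbb P(x\in S)=2\,\mathbb P(x\in S\cap W)\le\frac1{16K}.$$

Take independent copies $(S_j,W_j)$, $j=1,\dots,K$. Let $T_j$ consist of the points of $S_j$ that lie in no other $S_i$, and define

$$
T=\bigcup_jT_j,\qquad U=\bigcup_jW_j,\qquad Y=\bigcup_j(W_j\cap T_j),\qquad E=(U\cap T)\setminus Y.
$$

Every point of $E$ lies in $S_j\cap W_i$ for some $i\ne j$. Independence and the union bound therefore give

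$$
\mathbb E|T|\ge\tfrac{15}{16}Km,\qquad \mathbb E|E|\le\tfrac1{32}Km.
$$

Condition on $S_1,\dots,S_K$. Then $Y$ is a uniformly random subset of $T$, so its entropy is $|T|$. It is determined by $U\cap T$ and $E$. Apply both parts of (F1) with $\lambda=1/4$, using $\log(5/4)\le1/3$:

$$
|T|\le\Big(2a+\frac{|T|}3\Big)+\Big(2\,\mathbb E\big[|E|\,\big|\,S_1,\dots,S_K\big]+\frac{|T|}3\Big).
$$

Rearranging and taking expectations gives $\frac{15}{16}Km\le6a+\frac3{16}Km$. Hence $m\le8a/K$. ∎

### A.2 Proof of Lemma 2

Choose $b$ such that $f_t(x)=b$ in at least $N/2$ rounds, and call these rounds marked. We use the argument of Riesz's rising sun lemma. Let $F(t)$ be the number of marked rounds among the first $t$, minus $t/4$. Let $\tau$ maximize $F$ on $\{0,\dots,N\}$.

Since $3\tau/4\ge F(\tau)\ge F(N)\ge N/4$, we have $\tau\ge N/3=16\ell_1$. By maximality, for every $j\le\tau$, at least $j/4$ rounds of $(\tau-j,\tau]$ are marked.

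Consequently, the window $(\tau-16\ell_i,\tau-\ell_i]$ contains at least $3\ell_i$ marked rounds. Its length is $15\ell_i$, so the level-$i$ blocks inside it number at most $15$ and cover all but at most $\ell_i$ of its rounds. One of them, $I_i$, has at least $2\ell_i/15\ge\ell_i/8$ marked rounds.

Finally, $I_{i+1}\subseteq(\tau-\ell_i/3,\tau]$, so it lies within the $16\ell_i$ rounds following $I_i$. Thus $u=(b;I_1,\dots,I_n)$ is a node and $x\in A_u$. ∎

### A.3 Proof of Theorem 3

Let $\mathcal F_t$ be the history at the start of round $t$. It determines $f_t$ and whether the round is settled. Let $\mathcal F_u$ be the history just after node $u$ is executed. We begin with the cost of Step 2.

**Lemma 11.** *The expected number of unsettled rounds is at most $(2/\eta)\log|H|$.*

**Proof.** Condition on a history at which round $t$ is unsettled. Let $x$ be the selected point, and let $\xi$ be the fair coin that decides whether to query it.

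The event $\{g(x)\neq f_t(x)\}$ is impossible if $x$ is queried, and has probability greater than $\eta$ if it is not. So this event has probability greater than $\eta/2$, and on it $g$ determines $\xi$. The conditional mutual information between $g$ and $\xi$ is therefore
$$1-\mathbb H(\xi\mid g)\ge\eta/2.$$

By the chain rule, the conditional mutual informations between $g$ and the successive actions sum to at most $\mathbb H(g)\le\log|H|$. ∎

Fix $n$, and let $o(1)$ denote quantities tending to zero as $\ell\to\infty$. Every block has at least $\ell$ rounds. By Lemma 11, the expected fraction of unsettled rounds in any block is $o(1)$, uniformly over blocks. The number of nodes is bounded independently of $\ell$, so such terms may be summed over nodes.

In the next three lemmas, $u$ is a node with depth $i\ge1$, color $b$, last block $I$ and parent $v$. Note that $v$ is a root or is executed before $I$ starts, while $u$ is executed at the end of $I$. For $t\in I$, put

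$$B_t=\{x\in A_v:f_t(x)=b\}.$$

The definition of $A_u$ gives

$$
\mathbb I\{x\in A_u\}\le\frac8{|I|}\sum_{t\in I}\mathbb I\{x\in B_t\}. \tag{3}
$$

**Lemma 12.** *If $t\in I$ is settled and $x\in B_t$, then $\mathbb P(x\in W_u\cup W'_u\mid\mathcal F_t)\le2\eta$.*

**Proof.** We first show that the linear program of $u$ has value at most $\eta$ at every history. If $a_v=0$, all members of $V_v$ agree on $A_v$, and the event in the program is impossible. Otherwise consider the family

$$
\mathcal G=\big\{A_v\cap W\cap\{h=b\}\ :\ W\in\mathcal U^b_{k_{i-1}}(V_v),\ h\in V_v\big\}.
$$

On $A_v$, both the sets $W$ and the sets $\{h=b\}$ have VC dimension at most $a_v$. If $\mathcal G$ shatters $m$ points, (F1) with $\lambda=1/4$ gives $m\le2(2a_v+m/3)$. Thus $\mathcal G$ has VC dimension at most $12a_v$.

Let $p$ be any distribution on $A_v$. By (F3), $\mathcal G$ has an $\eta$-net $R$ for $p$ with $|R|\le C_1a_v$. Suppose that $R$ is queried, and let

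$$Z=A_v\cap(W_u\cup W_u')\cap\{g=b\}.$$

Since $3k_i\le k_{i-1}$, we have $Z\in\mathcal G$. All the labelings that define $Z$ belong to $V_u$ and hence agree on $R$. It follows that $Z\cap R=\emptyset$, and so $p(Z)\le\eta$ with certainty. As $p$ was arbitrary, the minimax theorem bounds the value of the program by $\eta$.

Averaging over the histories that extend $\mathcal F_t$, we get
$$\mathbb P\big(x\in W_u\cup W'_u,\ g(x)=b\mid\mathcal F_t\big)\le\eta.$$
Since $t$ is settled and $f_t(x)=b$, we also have $\mathbb P(g(x)\ne b\mid\mathcal F_t)\le\eta$. Adding the two bounds proves the lemma. ∎

**Lemma 13.** *We have $\mathbb E\,a_u\le\dfrac{\mathbb E\,a_v}{2L}+o(1)$.*

**Proof.** Condition on $\mathcal F_t$ for a settled round $t\in I$. We apply Lemma 1 on the ground set $B_t$, with $S=S_u\cap B_t$, $W=W_u\cap B_t$, and the traces of $\mathcal U^b_{k_i}(V_v)$ as the family. Its three hypotheses hold:

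- The $K$-fold unions have VC dimension at most $a_v$, because $Kk_i=k_{i-1}$.
- The set $W\cap S$ is uniform given $\mathcal F_u$, and hence also given $S$.
- Each point lies in $W$ with probability at most $2\eta\le1/(32K)$, by Lemma 12.

Therefore $\mathbb E[|S_u\cap B_t|\mid\mathcal F_t]\le8a_v/K$. In unsettled rounds we use $|S_u\cap B_t|\le|X|$. Summing (3) over $x\in S_u$ and taking expectations gives

$$
\mathbb E\,a_u\le\frac{64}K\,\mathbb E\,a_v+o(1),
$$

and $K=128L$. ∎

To bound the final disagreement, fix $x\in X$ and put

$$D=\{g(x)\neq g'(x)\},\qquad z_u=\mathbb P(D\mid\mathcal F_u).$$

Call both roots *alive*. Call a node $u$ of depth $i\ge1$ alive if its parent is alive, $x\in A_u$, and $z_u\ge1/k_i$. Whether $u$ is alive is determined by $\mathcal F_u$.

**Lemma 14.** *We have $\mathbb P(u\text{ alive})\le\dfrac{\mathbb P(v\text{ alive})}{2LK}+o(1)$.*

**Proof.** On $D$, one of $g(x),g'(x)$ differs from $b$. Hence $z_u\ge1/k_i$ implies

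$$\mathbb P(x\in W_u'\mid\mathcal F_u)\ge1-(1-1/k_i)^{k_i}\ge\tfrac12.$$

By Lemma 12, whenever $t\in I$ is settled and $x\in B_t$, we get $\mathbb P(z_u\ge1/k_i\mid\mathcal F_t)\le4\eta$.

Multiply (3) by the indicator that $v$ is alive and $z_u\ge1/k_i$, and take expectations. Since $\mathcal F_t$ determines whether $v$ is alive,

$$\mathbb P(u\text{ alive})\le32\eta\,\mathbb P(v\text{ alive})+o(1).$$

Finally, $32\eta=1/(2LK)$. ∎

**Proof of Theorem 3.** There are at most $2L^i$ nodes of depth $i$. By Lemma 14, the expected number of alive nodes of depth $i$ is at most $2(2K)^{-i}+o(1)$.

By Lemma 2, there is always a path from a root to depth $n$ along which $x\in A_u$. Either its last node is alive, or it contains a node $u$, of some depth $i\ge1$, whose parent is alive and for which $z_u<1/k_i$. For a fixed $u$ with parent $v$, conditioning on $\mathcal F_u$ gives

$$\mathbb P\big(D,\ v\text{ alive},\ z_u<1/k_i\big)\le\frac{\mathbb P(v\text{ alive})}{k_i}.$$

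A union bound over nodes now yields

$$
\mathbb P(D)\le2(2K)^{-n}+\sum_{i=1}^n\frac{2L(2K)^{-(i-1)}}{K^{n-i}}+o(1)\le2(2K)^{-n}+4LK^{1-n}+o(1).
$$

For large $\ell$ this is at most $5LK^{1-n}$, for all $x$ at once. Take the smallest $n$ with $5LK^{1-n}\le1/(48k)$. Then $K^n\le240LK^2k$, and (F2) gives $\alpha_{K^n}=O(\alpha_k)$.

It remains to count queries. Each root has $a_v\le\alpha_{K^n}$, and each child of a node $v$ makes at most $C_1a_v$ queries. By Lemma 13, the expected number of queries in Step 3 is at most

$$
C_1L\sum_{i=0}^{n-1}2L^i(2L)^{-i}\alpha_{K^n}+o(1)\le4C_1L\,\alpha_{K^n}+o(1).
$$

Since $\alpha_k\ge1$, this is $O(\alpha_k)$ for large $\ell$. Lemma 11 bounds the queries of Step 2. ∎

### A.4 Proof of Corollary 4

Let $Q(V)$ be the smallest worst-case number of queries with which a deterministic strategy, started at $V$, brings the $\mu$-diameter of the version space to at most $1/(16k)$.

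For each query $x$, some consistent answer leaves a version space $V'$ with $Q(V')\ge Q(V)-1$. Let $f_V(x)$ be such an answer, and let $g_V,g'_V$ attain the diameter of $V$.

Run Algorithm 1 against this responder, with the parameters of Theorem 3, and let $q$ be its expected number of queries. The expected final diameter is at most $1/(48k)$. By Markov's inequality, the diameter exceeds $1/(16k)$ with probability at most $1/3$, and more than $2q$ queries are made with probability at most $1/2$.

Some run avoids both events. It ends at a version space with $Q=0$, and each of its queries lowers $Q$ by at most one. Hence $Q(H)\le2q$. ∎

### A.5 Proof of Corollary 5

Put $k=\lfloor1/(4\varepsilon)\rfloor$.

For the lower bound, take the uniform distribution on $m$ points shattered by the $k$-fold unions. If fewer than $m/2$ points are selected, the rest form a union of $k$ traces of members of $\mathcal R$. One of these traces has mass greater than $1/(2k)\ge\varepsilon$ and contains no selected point.

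For the upper bound, let $X$ be the support of a distribution $\mu$, and let $H$ consist of the indicators of the traces of $\mathcal R$. Take $f_V\equiv0$ and $g_V\equiv0$, and let $g'_V$ be a member of $V$ of largest mass.

Every round is then settled. Lemma 2 always provides a node of color $0$, so we may omit the tree of color $1$. The proof of Theorem 3 now involves only unions and gives $O(m)$ queries in expectation. The expected mass of the heaviest member missed by the queries is at most $1/(48k)<\varepsilon/6$. By Markov's inequality, some run queries an $\varepsilon$-net of size $O(m)$. ∎

## B Technical lemmas and proofs from Section 4

### B.1 Proof of Lemma 6

It suffices to show that, for $m\le C_0dk^2$,

$$
\log\Pi(m)\le\log M_k+\log\Pi(m/\sqrt k)+O(\alpha_k). \tag{4}
$$

Indeed, four applications of (4) reduce $C_0dk^2$ to $C_0d$, and $\log\Pi(C_0d)\le C_0d\le C_0\alpha_k$.

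Fix a nonempty set of at most $m$ points, and let $h$ be uniformly distributed over its labelings by $\mathcal H$. Under the uniform distribution on the points, take a maximal family of labelings at pairwise distance greater than $1/k$. It has at most $M_k$ members. Let $\bar h$ be a member nearest to $h$, chosen by a fixed rule. Then $h$ and $\bar h$ differ on at most $m/k$ points, and

$$\mathbb H(h)\le\log M_k+\mathbb H(h\mid\bar h).$$

From now on, condition on $\bar h$, and put $\mu_x=\mathbb P(h(x)\neq\bar h(x))$. At most $m/\sqrt k$ points have $\mu_x>1/\sqrt k$. Their labels have entropy at most $\log\Pi(m/\sqrt k)$. Split the other points into $X_0$ and $X_1$ according to the value of $\bar h$. We show that the labels on each $X_b$ have entropy $O(\alpha_k)$, using the chain-rule argument of [9, 5].

Order $X_b$. Let $p_x$ be the probability that $h(x)\ne b$ given the labels of the earlier points of $X_b$. Thus $\mathbb E p_x=\mu_x$. Put $v_x=\mathbb E[p_x(1-p_x)]\le\mu_x$.

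Take $J=\lfloor\sqrt k/4\rfloor+1\le k$ independent copies of $h$. Let $U$ be the set of points of $X_b$ at which some copy differs from $b$. By (F1) with $\lambda=k^{-2}$,

$$
\mathbb H(U)\le2\alpha_k\log k+2C_0d. \tag{5}
$$

Given the earlier labels of all the copies, the probability that $x\notin U$ is a product $r_x$ of $J$ independent copies of $1-p_x$. Since $\mathbb E(1-p_x)^2=1-\mu_x-v_x$,

$$
\mathbb E[r_x(1-r_x)]=(1-\mu_x)^J-(1-\mu_x-v_x)^J\ge Jv_x\big(1-2(J-1)\mu_x\big)\ge\frac{Jv_x}2.
$$

The binary entropy function satisfies $\phi(r)\ge4r(1-r)$. The chain rule, and the fact that conditioning reduces entropy, therefore give

$$
\mathbb H(U)\ge\sum_{x\in X_b}\mathbb E\,\phi(r_x)\ge\frac{\sqrt k}2\sum_{x\in X_b}v_x. \tag{6}
$$

In the other direction, (F1) on a single point and the symmetry of $\phi$ give

$$\phi(p)\le2\min\{p,1-p\}\log k+\frac2{k^2}\le4p(1-p)\log k+\frac2{k^2}.$$

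By (5) and (6), the entropy of the labels on $X_b$ is thus

$$
\sum_{x\in X_b}\mathbb E\,\phi(p_x)\le\frac{8\log k}{\sqrt k}\big(2\alpha_k\log k+2C_0d\big)+2C_0d=O(\alpha_k).
$$

This proves (4). ∎

### B.2 Proof of Theorem 7

Draw $O((d+\log(1/\delta))/\varepsilon^2)$ unlabeled points. By (F4), with probability at least $1-\delta$, their empirical distribution $\widehat P$ estimates all distances $P(h\ne h')$ within $\varepsilon/4$.

Apply (F4) again, now to $\widehat P$ and with failure probability $1/2$. It shows that some multiset of $O(d/\varepsilon^2)=O(dk^2)$ sample points has an empirical distribution $\mu$ that estimates all $\widehat P$-distances within $\varepsilon/4$. The learner knows $\widehat P$, so it can select such a multiset without labels and without risk of failure.

Run the strategy of Corollary 4 on the support of $\mu$, and output any consistent $\hat h\in\mathcal H$. By Lemma 6, this uses $O(\alpha_k+\log M_k)$ labels. The target is also consistent, so with probability at least $1-\delta$,

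$$P(\hat h\ne h^*)\le\frac1{16k}+\frac\varepsilon2\le\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 8

Consider a successful learner with budget $q$. Let $\omega$ denote its unlabeled data and internal randomness. For a fixed $P$, the law of $\omega$ does not depend on the target.

For the first bound we follow [16]. Take $P$ and $M_k$ concepts at pairwise distance greater than $1/k\ge4\varepsilon$. For each $\omega$, the learner has at most $2^q$ possible outputs, and each is within $\varepsilon$ of at most one of these concepts. Averaging over targets gives

$$2^q\ge(1-\delta)M_k>M_k/2.$$

If $M_k\ge2$, then $q\ge1$ and $q>\log M_k-1$, so $q\ge\frac12\log M_k$. If $M_k=1$, there is nothing to prove.

For the second bound, let $S$ be a set of $m=\alpha_k$ points shattered by $\mathcal U^b_k(\mathcal H)$, and let $P$ be uniform on $S$. The empty set is a trace, so some $h_0\in\mathcal H$ equals $b$ on all of $S$.

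Suppose $q<m/2$. Fix $\omega$ and run the learner on $h_0$. More than $m/2$ points of $S$ are never queried, and they form the trace of a member of $\mathcal U^b_k(\mathcal H)$. Hence some $h_\omega\in\mathcal H$ equals $b$ at every queried point and satisfies

$$P(h_\omega\ne h_0)>\frac1{2k}\ge2\varepsilon.$$

The learner gives the same output on $h_0$ and $h_\omega$, so it fails on at least one of them. As this holds for every $\omega$, the failure probabilities of the labelings of $S$ sum to at least one. Therefore $\delta\,\Pi(m)\ge1$.

On the other hand, Sauer's lemma and (F2) give

$$
\Pi(m)\le(em/d)^d\le\big(2ek\log(3k)\big)^d<(4k)^{2d}\le\varepsilon^{-2d}.
$$

This contradicts $\delta\le\varepsilon^{2d}$. ∎

### B.4 Proof of Corollary 9

In each case $\log M_k=O(d\log k)$ is at most the order of the claimed rate, so by (2) it suffices to find $\alpha_k$. On finite sets, halfspaces are closed under complementation. Intersections of rectangles are rectangles or empty. Thus only unions matter.

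- Halfspaces in $\mathbb R^2$ and $\mathbb R^3$ have $\varepsilon$-nets of size $O(1/\varepsilon)$ [18], so $\alpha_k=O(k)$ by Corollary 5. Any $k$ points in convex position show that $\alpha_k\ge k$.
- For rectangles, the worst-case net size is $\Theta(\varepsilon^{-1}\log\log(1/\varepsilon))$ [2, 19], and Corollary 5 applies.
- For $p\ge4$, the $k$-fold unions of halfspaces in $\mathbb R^p$ have VC dimension $\Theta(pk\log k)$ [4, 7]. ∎

### B.5 Proof of Fact 10

A set shattered by $\mathcal H$ must lie in one group, and each group is shattered. The $k$-fold unions shatter the whole domain. This gives the stated dimensions.

The learner requests the first $\lceil\varepsilon^{-1}\ln(1/\delta)\rceil$ labels. If all are $0$, it outputs the zero function. When the positive points have mass greater than $\varepsilon$, this happens with probability at most $\delta$.

Otherwise, a positive label identifies the group. The learner requests one label for each point of that group occurring in the data, and predicts $0$ elsewhere. Its error is then zero almost surely. ∎
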